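# Strategic Representation Without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic representation (Nair et al., 2022), a user commits to a choice function. A system then displays whichever truthful subset of an item's attributes gets the item chosen. Nair et al. learn an order-$k$ choice function from $m$ items with at most $n$ attributes in time $O(m\binom nk)$, provided some order-$k$ function makes no mistakes.

We remove this assumption. If $r\ge k$ attributes can be displayed, our algorithm errs at most $(1+\epsilon)\binom nk/\binom rk$ times as often as the best order-$k$ function, on every sample. For $r=k$ and fixed $\epsilon$ it keeps the original running time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor is optimal whenever $r=k<n$ and $n\ge4$, and for infinite families of parameters with $r>k$. The lower bound embeds an arbitrary hypergraph in the $k$-subsets of items.

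## 1 Introduction

A platform that decides which facts to display can steer its users without ever lying. Nair, Ghalme, Talgam-Cohen and Rosenfeld (2022) ask whether a user can learn to choose well against such a platform. Their main theorem gives an efficient learning algorithm under a *realizability* assumption: some function in the user's class must classify every item correctly.

Consider a traveler who likes a hotel when it offers one of a few pairs of amenities, but who was once disappointed by such a hotel for an unrelated reason. Her data may no longer be realizable. The algorithm then has no guarantee, and a few exceptions can make it reject everything she likes (Sec. 3). We ask how well she can do efficiently with no assumption on her tastes.

**Overview of results.** Let $\mathrm{OPT}_k$ be the least number of sample mistakes made by an order-$k$ choice function, and let $k_2$ be the largest allowed representation size. For $k\le r\le k_2$, put

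$$\rho=\binom nk\Big/\binom rk .$$

Our main result is an algorithm that makes at most $(1+\epsilon)\rho\cdot\mathrm{OPT}_k$ mistakes, in time linear in $m$ (Thm. 4.1). Its output tests for sets of at most $r$ attributes. The theorem of Nair et al. is the case $r=k$, $\mathrm{OPT}_k=0$, in which the two algorithms return the same function.

We then show that no efficient algorithm with such outputs achieves a factor below a certain packing number $d(n,k,r)$, provided this number is at least 4 (Thm. 5.2). The packing number equals $\rho$ when $r=k$, and more generally whenever a suitable Steiner system exists. In these cases the best achievable factor is determined exactly. In particular, a user who stays within the order-$k$ class cannot beat $\binom nk$, whereas testing one more attribute gains her a factor of $k+1$.

The same construction answers two questions of Guruswami and Sandeep (2020) on covering hyperedges by subsets (Appx. A).

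### 1.1 Relation to Learning DNF Formulas

Once the system's response is taken into account, an order-$k$ choice function is a monotone $k$-DNF on inputs of weight at most $n$. The realizable algorithm then corresponds to the elimination method of Valiant (1984).

One may view a $k$-DNF as a disjunction over one variable per $k$-set, but this has two limitations. First, the user can deploy only rules that operate on representations. For $N$ variables, Awasthi, Blum and Sheffet (2010) achieve a factor of about $N^{1/3}$, and Diakonikolas, Kane and Ren (2025) achieve small additive error in time $2^{\tilde O(N^{1/3})}$. Their hypotheses need not be induced by any choice function.

Second, the $k$-subsets of an item overlap, so lower bounds for disjunctions with $\binom nk$ active variables do not transfer directly. The overlap can really help an algorithm. For example, covering triples by few pairs has a 2-approximation, although each triple contains three pairs (Krivelevich, 1995).

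### 1.2 Related Work

**Covering.** For $r=k$, the problem is a covering problem with submodular cost. Known methods (Hochbaum, 1982; Iwata and Nagano, 2009; Koufogiannakis and Young, 2013) directly give the factor $\binom nk+1$, and standard LP threshold rounding gives $\binom nk$. We do not claim that factor as new. Our contributions are the further saving of $\binom rk$, the linear-time algorithm, and the lower bound. Algorithms for general red-blue set cover (Chlamtáč, Makarychev and Vakilian, 2023) have factors that grow polynomially with the instance. Our factor does not depend on the number of examples or ground attributes.

**Hardness of learning.** When $n$ is unrestricted, Khot and Saket (2008) rule out even weak learning of a noisy conjunction by constant-width CNFs. We seek the exact threshold for given $n$ and $k$. For $k=r=1$, our lower bound is the classical covering reduction (see Kearns and Li, 1993) combined with the vertex cover hardness of Karthik and Minzer (2026). To our knowledge, no tight bound was known for $k\ge2$.

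**Strategic classification.** Ahmadi, Blum and Yang (2023) and Cohen et al. (2024) bound mistakes and sample complexity in terms of the degree of a manipulation graph. Our lower bound instead concerns computation, on the particular graph given by set inclusion.

**Techniques.** Our algorithm borrows prices and evictions from auction and push–relabel methods (Bertsekas, 1988; Goldberg and Tarjan, 1988). The lower bound uses cylinder intersections (Babai, Nisan and Szegedy, 1992) and the dense model method (Green and Tao, 2008). The minimax step is due to Gowers (2010) and Reingold et al. (2008).

## 2 A Formalization of the Non-Realizable Problem

### 2.1 Learning Setting

There is a ground set $E$ of $q$ attributes, and there are integers $k_1\le k_2\le n$. An *item* is a set $x\subseteq E$ with $k_1\le|x|\le n$. A *representation* of $x$ is a set $z\subseteq x$ with $k_1\le|z|\le k_2$.

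The user commits to a *choice function* $h$ from representations to $\{\pm1\}$. The system displays an accepted representation whenever one exists. The outcome is the *induced function*

$$f_h(x)=1\iff h(z)=1\text{ for some representation $z$ of }x .$$

We say that $h$ accepts $x$ if $f_h(x)=1$.

A sample $S$ is a list of $m$ items with arbitrary labels $y\in\{\pm1\}$. Repeated items count as separate examples. We write $\mathrm{err}_S(h)$ for the number of examples with $f_h(x)\ne y$. For a distribution $D$ on labeled items, $\mathrm{err}_D(h)=\Pr_D[f_h(x)\ne y]$.

### 2.2 Classes of Choice Functions

For a family $T$ of sets of size at most $k_2$, let $h_T(z)=1$ exactly when $z$ contains a member of $T$. Any member of $T$ inside $x$ extends to a representation of $x$. Hence $h_T$ accepts $x$ if and only if $x$ contains a member of $T$.

The order-$k$ class of Nair et al. (their binary-weighted functions) and our benchmark are

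$$H_k=\Big\{h_T: T\subseteq\tbinom Ek\Big\},\qquad \mathrm{OPT}_k=\min_{h\in H_k}\mathrm{err}_S(h).$$

**Definition 2.1.** A choice function $h$ has *width at most $r$* if $f_h=f_{h_T}$ for some family $T$ of sets of size at most $r$.

Every choice function has width at most $k_2$, as witnessed by $T=h^{-1}(1)$. Throughout, $1\le k\le r\le k_2$. As in Nair et al., a hash-table operation on an attribute set costs one step.

## 3 Warm-up: Why Elimination Fails

The realizable algorithm keeps the $k$-sets that occur in some positive example and in no negative one. Each negative example thus has a veto.

**Example 1.** Let $k<n$. Take an item $x$ containing $e_1,\dots,e_{k+1}$ and an attribute $e_0\notin x$. The sample consists of $m-k-1$ positive copies of $x$ and the negative items $(x\setminus\{e_i\})\cup\{e_0\}$ for $i=1,\dots,k+1$. Every $k$-subset of $x$ misses one of $e_1,\dots,e_{k+1}$ and is vetoed. Elimination therefore makes $m-k-1$ mistakes, while the single set $\{e_1,\dots,e_k\}$ makes one.

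Our algorithm gives each negative example a limited capacity to object, which positive examples can exhaust.

## 4 Strategic Users Who Learn from Imperfect Data

### 4.1 Patterns

Write a positive example $x$ in $n$ slots, leaving $n-|x|$ of them blank. Each choice of $r$ slots gives a subset of $x$, which we keep if it has at least $k$ attributes. The resulting multiset $P(x)$ consists of the *patterns* of $x$. When $|x|=n$, these are simply its $r$-subsets.

Put $\lambda=\binom{n-k}{r-k}$. Then

$$|P(x)|\le\tbinom nr=\rho\lambda,\qquad\text{and each $k$-subset of $x$ lies in exactly $\lambda$ patterns.}\tag{1}$$

So if a function in $H_k$ accepts $x$, at least a $1/\rho$ fraction of the patterns of $x$ witness this. Larger patterns make witnesses more common, which is the source of the saving.

### 4.2 Learning Algorithm

Positive examples issue tokens, each carrying a pattern. A token can be stored at any negative example that contains its pattern.

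> **Algorithm 1.** Input: $S$, $k$, $r$ and $\epsilon\in(0,1]$.
>
> 1. Set $L=\lceil3/\epsilon\rceil$, $M=\lceil6\rho/\epsilon\rceil$ and $C=\lambda M$. Ignore positive examples with fewer than $k$ attributes.
> 2. Give each negative example $u$ an empty queue and a counter $\mathrm{cnt}(u)=0$. At all times, define the *levels* of negative examples $u$ and patterns $z$ by
> $$\ell(u)=\lfloor \mathrm{cnt}(u)/C\rfloor,\qquad \ell(z)=\min\big(\{L\}\cup\{\ell(u):u\supseteq z\}\big).$$
> 3. For each positive example $x$, repeat the following $M$ times. If some pattern of $x$ has level $L$, move to the next example. Otherwise issue a *batch*: for each $z\in P(x)$ in turn, create a token with pattern $z$ and **Place** it.
> 4. Let $T_j$ be the set of patterns of level at least $j$. Return whichever of $h_{T_1},\dots,h_{T_L}$ makes the fewest mistakes.
>
> **Place** (a token with pattern $z$). If $\ell(z)=L$, discard the token. Otherwise append it to the queue of some $u\supseteq z$ with $\ell(u)=\ell(z)$, and increment $\mathrm{cnt}(u)$. If that queue now holds $C+1$ tokens, evict the oldest and **Place** it.

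**Theorem 4.1.** *For every sample $S$, Algorithm 1 returns a choice function $\hat h$ of width at most $r$ with*

$$\mathrm{err}_S(\hat h)\le(1+\epsilon)\,\frac{\binom nk}{\binom rk}\,\mathrm{OPT}_k .$$

*It runs in time $O\big(\epsilon^{-2}m\sum_{j=k}^r\binom nj\big)$. For $r=k$, the output lies in $H_k$ and the time is $O\big(\epsilon^{-2}m\binom nk\big)$.*

The proof (Appx. B) compares both sides with the total number $K$ of batches issued.

**Lemma 4.2.** $\mathrm{err}_S(\hat h)\le(\rho+1/L)\,K/M$.

**Lemma 4.3.** $\mathrm{OPT}_k\ge(1-2\rho/M)\,K/M$.

If $\mathrm{OPT}_k=0$, no batch is issued, and the output consists of the patterns that lie in no negative example. For $r=k$ this recovers Theorem 4.7 and Lemma 4.8 of Nair et al.

## 5 Balance of Power

### 5.1 User's Perspective

**Estimation error.** The guarantee extends to unseen items. Let $q_{k,r}=\sum_{j=k}^r\binom qj$.

**Corollary 5.1.** *Let $S$ be drawn i.i.d. from any distribution $D$, and run Algorithm 1 with accuracy $\epsilon/5$, where $\epsilon\in(0,1]$. With probability at least $1-\delta$,*

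$$\mathrm{err}_D(\hat h)\le(1+\epsilon)\rho\min_{h\in H_k}\mathrm{err}_D(h)+O\Big(\frac{q_{k,r}+\rho\ln(2/\delta)}{\epsilon m}\Big).$$

**Computational limits.** Let $d(n,k,r)$ be the largest size of a family of $k$-subsets of $[n]$ in which distinct members $t,t'$ satisfy $|t\cup t'|>r$.

**Theorem 5.2.** *Fix $n,k,r$ with $d=d(n,k,r)\ge4$, and fix $1\le\alpha<d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns on every sample, with probability at least $2/3$, a choice function $h$ of width at most $r$ with $\mathrm{err}_S(h)\le\alpha\,\mathrm{OPT}_k$. This holds even when all items are distinct and have exactly $n$ attributes.*

*Under the same assumption, no learner with such outputs achieves $\mathrm{err}_D(h)\le\alpha\min_{h'\in H_k}\mathrm{err}_D(h')+\epsilon$ for all $D$ in time $\mathrm{poly}(q,1/\epsilon)$.*

Outputs are assumed to be evaluable in polynomial time. For $d\in\{2,3\}$, the same proof applies under the Unique Games Conjecture, using Khot and Regev (2008). A proof of that conjecture has been announced by OpenAI (2026), but Theorem 5.2 does not rely on it.

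To compare the two bounds, note that each member of such a family lies in $\lambda$ sets of size $r$, and no $r$-set contains two members. So $d\le\binom nr/\lambda=\rho$. Equality holds exactly when the complements of the members can be chosen to cover every $(n-r)$-set once, that is, to form a Steiner system $S(n-r,n-k,n)$. This gives the following cases.

| Parameters | Lower bound $d$ |
|---|---|
| $r=k<n$ and $n\ge4$ | exactly $\rho=\binom nk$ |
| $S(n-r,n-k,n)$ exists and $\rho\ge4$ | exactly $\rho$ |
| $n-k>n-r\ge1$ fixed, $n\to\infty$ | $(1-o(1))\rho$ |
| $k\le r<2k$ fixed, $n\to\infty$ | $\Omega(n^{2k-r})$ |

For instance, the Fano plane shows that the threshold for $(n,k,r)=(7,4,5)$ is exactly 7. The third row is the theorem of Rödl (1985) that asymptotically perfect packings exist for fixed block size. The last row follows by greedy selection, since each chosen set excludes $\sum_{i\le r-k}\binom ki\binom{n-k}i$ sets.

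The proof of Theorem 5.2 rests on the following embedding. It hides $d$ symbols in each item, and shows that any choice function of width at most $r$ behaves as if it examined these symbols one at a time.

**Lemma 5.3.** *Fix $n,k,r$ with $d=d(n,k,r)\ge2$. Let $V$ be a set of size $N\ge2$, and put $\beta=1/(2N^d)$. In randomized time $\mathrm{poly}(N)$ one can construct a number $W>0$ and disjoint sets $X_c$, $c\in V^d$, of $n$-attribute items. With probability at least $0.9$, all of the following hold.*

*(a) $\big||X_c|/W-1\big|\le\beta$ for every $c$.*

*(b) For all $A_1,\dots,A_d\subseteq V$, there is $h\in H_k$ that accepts an item of $X_c$ exactly when $c_j\in A_j$ for some $j$.*

*(c) For every $h$ of width at most $r$, there are jointly distributed random sets $A_1,\dots,A_d\subseteq V$ such that, for every $c$,*

$$\Big|\,\frac{|\{x\in X_c:f_h(x)=-1\}|}{W}-\Pr[c_j\notin A_j\text{ for all }j]\,\Big|\le\beta .$$

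Given a hypergraph on $V$, we label $X_c$ positive when $c$ is an edge and negative when $c=(v,\dots,v)$. The optimal error, divided by $W$, is then within 1 of the vertex cover number. Proofs are in Appx. C.

### 5.2 System's Perspective

Nair et al. show that a small $k_2$ can favor the system by limiting what the user can express. Our results show that it also limits what she can compute, even when her benchmark $H_k$ stays fixed.

If $k_2=k$, every choice function has width at most $k$. Theorem 5.2 then applies to all her strategies, and the threshold is $\binom nk$. If $k_2>k$, she can approach the factor $\binom nk/\binom{k_2}k$, at the cost of more time and data.

For $n=12$ and $k=3$, raising $k_2$ from 3 to 6 lowers the factor from 220 to 11. For fixed $k$ and $k_2\sim\theta n$, the factor tends to the constant $\theta^{-k}$.

## 6 Discussion

Without realizability, a user can keep the original running time and lose a factor arbitrarily close to $\binom nk$. Within $H_k$, no polynomial running time does better. Wider choice functions do better, so they are useful even to a user whose tastes are nearly of order $k$.

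We have not determined the threshold for all parameters. For fixed $k<r<2k$, our bounds are $\Omega(n^{2k-r})$ and $O(n^k)$. For $r\ge2k$, Theorem 5.2 gives no bound, since one test can then read two hidden symbols. Closing this gap and derandomizing the reduction remain open.

## A Additional Result: Short Choice Functions

Even with realizable data, a user may want the smallest family $T\subseteq\binom Ek$ that accepts a given collection of $n$-attribute items. Guruswami and Sandeep (2020) approximate this problem within $n/2+O(\sqrt{n\log n})$ for $k=n-1$, and within $n^2/4$ for $k=2$. They ask for hardness beyond 2 in the first case and for superlinear hardness in the second. Both of their factors turn out to be asymptotically optimal.

**Theorem A.1.** *Fix $n,k$ with $d=\binom nk\ge4$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest such family cannot be approximated in polynomial time within any constant factor below $\frac d2-1+\frac1{2d}$. If the Unique Games Conjecture also holds, the same is true of every constant factor below $d/2$.*

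The proof is in Appx. C.5.

## B Proofs from Section 4

A positive example with fewer than $k$ attributes is rejected by $\hat h$ and by all of $H_k$. It contributes one mistake to both $\mathrm{err}_S(\hat h)$ and $\mathrm{OPT}_k$, so it suffices to prove Theorem 4.1 with such examples removed. Lemmas 4.2 and 4.3 refer to the sample after this removal.

Levels never decrease and never exceed $L$. After each completed placement, the queue of $u$ holds $\min\{\mathrm{cnt}(u),C\}$ tokens. Each queue receives at most $CL$ appends, so the algorithm terminates.

**Proof of Lemma 4.2.** Consider the final levels, and put $a(x)=\max_{z\in P(x)}\ell(z)$. The function $h_{T_j}$ accepts a positive example $x$ whenever $j\le a(x)$. It accepts a negative example $u$ only if $j\le\ell(u)$. Hence

$$\sum_{j=1}^L\mathrm{err}_S(h_{T_j})\le\sum_x\big(L-a(x)\big)+\sum_u\ell(u).\tag{2}$$

A token that remains at $u$ is among the last $C$ tokens appended there. Just before it was appended, the level of $u$ was therefore at least its final level minus one. At that time its pattern $z$ had the same level as $u$. So the final levels satisfy $\ell(u)\le\ell(z)+1$.

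Every $u$ with $\ell(u)>0$ holds exactly $C$ tokens, and we charge $\ell(u)/C$ to each of them. If $x$ issued $K_x$ batches, then by (1) it created at most $K_x\rho\lambda$ tokens. Its total share of the right side of (2) is at most

$$L-a(x)+\frac{\rho K_x}{M}\min\{L,a(x)+1\}.$$

If $a(x)=L$, this equals $\rho LK_x/M$. If $a(x)<L$, then $x$ never stopped early, so $K_x=M$. Since $\rho\ge1$, its share is then at most $L-a(x)+\rho(a(x)+1)\le\rho L+1$.

In both cases the share is at most $(\rho L+1)K_x/M$. Summing over $x$ and dividing by $L$ proves the lemma. ∎

**Proof of Lemma 4.3.** Call a negative example *saturated* when its level is $L$, and let $s$ be the final number of saturated examples. Each holds $C$ tokens, so $sC\le K\rho\lambda$. That is, $s\le\rho K/M$.

Call a batch *intact* if none of its tokens is ever discarded. A token can be discarded in two ways.

- *On creation.* Its pattern had level below $L$ when the batch began, so some negative example became saturated during this batch. This affects at most $s$ batches.
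- *On eviction from some $u$.* Before the append that caused the eviction, $\ell(u)<L$. After it, the evicted pattern $z$ satisfies $\ell(u)\ge\ell(z)=L$. So this append saturated $u$, which happens at most $s$ times.

Thus at least $K-2s$ batches are intact.

Let $h_{T^*}\in H_k$ be optimal, with $e_+$ mistakes on positive examples and $e_-$ on negative ones. The positive examples it rejects issue at most $Me_+$ batches. Every other positive example contains some $t\in T^*$. By (1), each of its intact batches has $\lambda$ tokens whose patterns contain $t$. These tokens end at negative examples that contain $t$, all of which $h_{T^*}$ misclassifies.

The misclassified negative examples hold at most $Ce_-$ tokens, so there are at most $Ce_-/\lambda=Me_-$ such batches. Therefore $K-2\rho K/M\le K-2s\le M(e_++e_-)$. ∎

**Proof of Theorem 4.1.** The two lemmas give

$$\mathrm{err}_S(\hat h)\le\frac{\rho+1/L}{1-2\rho/M}\,\mathrm{OPT}_k\le\rho\,\frac{1+\epsilon/3}{1-\epsilon/3}\,\mathrm{OPT}_k\le(1+\epsilon)\rho\,\mathrm{OPT}_k .$$

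All patterns have size between $k$ and $r$, which gives the claims about the form of $\hat h$.

For the running time, put $B=\sum_{j=k}^r\binom nj$. By enumerating subsets of the examples, build for each pattern the list of negative examples that contain it. This takes time $O(mB)$, and the lists have total length at most $mB$.

For each pattern, maintain a lower bound $\ell'$ on its level, initially 0, and a pointer into its list. To answer a level query, advance the pointer past entries of level greater than $\ell'$. At the end of the list, increment $\ell'$ and restart, stopping if $\ell'=L$. Since levels only increase, this finds the level and, if it is below $L$, an example attaining it. Each list is scanned at most $L$ times, for a total cost of $O(mBL)$ plus $O(1)$ per query.

Since $C=O(B/\epsilon)$, there are at most $mCL=O(mB/\epsilon^2)$ appends. At most $2s\rho\lambda\le2mB$ tokens are discarded. Each test in Step 3 is paid for by the tokens of the batch it precedes, except for at most one test per example. Step 4 takes time $O(mBL)$. ∎

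## C Proofs from Section 5 and Appendix A

### C.1 Proof of Corollary 5.1

Let $\eta=\epsilon/5$. The output belongs to a fixed class of at most $2^{q_{k,r}}$ functions. Put $s=q_{k,r}+\ln(2/\delta)$. By the Chernoff bound and a union bound, with probability at least $1-\delta/2$ every $h$ in this class satisfies

$$\frac{\mathrm{err}_S(h)}m\ge\mathrm{err}_D(h)-\sqrt{\frac{2s\,\mathrm{err}_D(h)}m}\ge(1-\eta)\,\mathrm{err}_D(h)-\frac s{2\eta m}.$$

Let $h^*$ minimize $\mathrm{err}_D$ over $H_k$. By Bernstein's inequality, with probability at least $1-\delta/2$,

$$\frac{\mathrm{OPT}_k}m\le\frac{\mathrm{err}_S(h^*)}m\le(1+\eta)\,\mathrm{err}_D(h^*)+\frac{2\ln(2/\delta)}{\eta m}.$$

Combine these with Theorem 4.1, using $(1+\eta)^2/(1-\eta)\le1+5\eta$. ∎

### C.2 Dense Models for a Random Coloring

For real functions on a finite set $U$, write $\langle f,g\rangle=\mathbb E_{\omega\in U}f(\omega)g(\omega)$.

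**Lemma C.1.** *Let $\mathcal F$ be a finite nonempty family of functions $U\to[0,1]$. Let $\sigma:U\to V$ be uniformly random, where $|V|=N$, and put $\nu_v=N\cdot\mathbf 1[\sigma=v]$. For $\delta>0$, except with probability at most*

$$\frac{4N^2}{\delta}\sqrt{\frac{2\ln(2|\mathcal F|)}{|U|}},$$

*the following hold for all $v\in V$.*

*(i) $|\langle\nu_v-1,\chi\rangle|\le\delta$ for all $\chi\in\mathcal F$.*

*(ii) For every $F:U\to\{0,1\}$, there is $g:U\to[0,1]$ with $|\langle\nu_vF-g,\chi\rangle|\le\delta$ for all $\chi\in\mathcal F$.*

*Proof.* Let $\mathcal K$ be the convex hull of $\mathcal F\cup-\mathcal F$, write $\chi_+=\max\{\chi,0\}$, and set

$$\Delta_v=\max_{\chi\in\mathcal K}|\langle\nu_v-1,\chi_+\rangle|.$$

Suppose $\Delta_v\le\delta$. Then (i) holds, because $\chi_+=\chi$ for $\chi\in\mathcal F$. For (ii), the minimax theorem and the inequality $\nu_vF\chi\le\nu_v\chi_+$ give

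$$\min_{g\in[0,1]^U}\max_{\chi\in\mathcal K}\langle\nu_vF-g,\chi\rangle=\max_{\chi\in\mathcal K}\big(\langle\nu_vF,\chi\rangle-\langle1,\chi_+\rangle\big)\le\Delta_v .$$

It remains to bound $\Delta_v$. Let $\xi$ be a vector of independent uniform signs. We use two standard facts about $\mathbb E\sup_{a\in A}\sum_i\xi_ia_i$ (Shalev-Shwartz and Ben-David, 2014, Ch. 26). It does not increase when a 1-Lipschitz map is applied to every coordinate. For finite $A$, it is at most $\max_{a\in A}\|a\|_2\sqrt{2\ln|A|}$.

The values $\nu_v(\omega)$ are independent with mean 1. Hence

$$\begin{aligned}
\mathbb E\Delta_v&\le2\,\mathbb E\max_{\chi\in\mathcal K}|\langle\xi,(\nu_v\chi)_+\rangle|
\le4\,\mathbb E\max_{\chi\in\mathcal K}\langle\xi,(\nu_v\chi)_+\rangle\\
&\le4\,\mathbb E\max_{\chi\in\mathcal F\cup-\mathcal F}\langle\xi,\nu_v\chi\rangle
\le4N\sqrt{\frac{2\ln(2|\mathcal F|)}{|U|}} .
\end{aligned}$$

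The first step is symmetrization. The second uses $0\in\mathcal K$ and the symmetry of $\xi$. The third uses the first fact and linearity, and the fourth uses the second fact. Markov's inequality and a union bound over $v$ finish the proof. ∎

### C.3 Proof of Lemma 5.3

**Construction.** Fix $k$-sets $t_1,\dots,t_d\subseteq[n]$ with $|t_j\cup t_l|>r$ for $j\ne l$. Put

$$\delta=\frac{\beta}{dN^{d-1}},\qquad Q_0=N,\qquad Q_l=\big\lceil10^4kd^3N^4\delta^{-2}\big\rceil\,Q_{l-1}^k\quad(1\le l\le d).$$

Let $\Omega_j=[Q_j]^{t_j}$ and $\Omega=\prod_{j=1}^d\Omega_j$. Since $k$ and $d$ are fixed, $|\Omega|=\mathrm{poly}(N)$. For $b=(b^1,\dots,b^d)\in\Omega$, write $b^{-j}$ for all blocks except $b^j$.

The item $x(b)$ has one attribute for each position $i\in[n]$, namely the tuple

$$\big(i,\ (b^j_i)_{j:\,i\in t_j}\big).$$

The ground set consists of all such tuples. For $I\subseteq[n]$, let $x(b)_I$ be the set of attributes in positions $I$. The set $x(b)_{t_j}$ determines $j$ and $b^j$. In particular, $b\mapsto x(b)$ is injective.

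Choose independent uniformly random colorings $\sigma_j:\Omega_j\to V$, and put $\nu_{j,v}=N\cdot\mathbf 1[\sigma_j=v]$. Define

$$X_c=\{x(b):\sigma_j(b^j)=c_j\text{ for all }j\},\qquad W=|\Omega|/N^d .$$

Part (b) holds with $T=\{x(b)_{t_j}: j\in[d],\ b\in\Omega,\ \sigma_j(b^j)\in A_j\}$. The objects defined below are used only in the analysis.

**Test functions.** Let $\mathcal C_l$ be the family of *cylinder intersections* on $\Omega_l$. These are the products $\prod_{i\in t_l}\psi_i$, where $\psi_i:\Omega_l\to\{0,1\}$ does not depend on coordinate $i$. The family $\mathcal C_l$ contains the constant 1, is closed under products, and has at most $2^{kQ_l^{k-1}}$ members.

We define families $\mathcal F_l$ and maps $G_{l,v}:\{0,1\}^{\Omega_l}\to[0,1]^{\Omega_l}$ by induction on $l$. The family $\mathcal F_l$ consists of the constant 1 and all functions on $\Omega_l$ of the form

$$\omega\ \mapsto\ \psi(\omega)\prod_{j<l}G_{j,v_j}\big[\,w\mapsto\psi_{j,w}(\omega)\,\big](w_j).\tag{3}$$

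Here $v_j\in V$ and $w_j\in\Omega_j$ are arbitrary, as are $\psi\in\mathcal C_l$ and the functions $\psi_{j,w}\in\mathcal C_l$, one for each $j<l$ and $w\in\Omega_j$.

Let $G_{l,v}[F]$ be the lexicographically first $g\in[0,1]^{\Omega_l}$ that minimizes

$$\max_{\chi\in\mathcal F_l}|\langle\nu_{l,v}F-g,\chi\rangle|.$$

By induction, $\mathcal F_l$ depends only on $\sigma_1,\dots,\sigma_{l-1}$. Counting the choices in (3) gives

$$\log_2(2|\mathcal F_l|)\le2+kQ_l^{k-1}+\sum_{j<l}\Big(\log_2(NQ_j^k)+kQ_j^kQ_l^{k-1}\Big)\le3kd\,Q_{l-1}^kQ_l^{k-1}.$$

Condition on $\sigma_1,\dots,\sigma_{l-1}$ and apply Lemma C.1 to $\sigma_l$ and $\mathcal F_l$. Since $|\Omega_l|=Q_l^k$, the failure probability is at most

$$4N^2\delta^{-1}\sqrt{6kd\,Q_{l-1}^k/Q_l}\le\frac1{10d}.$$

So with probability at least $0.9$, for all $l$, $v$, $F$ and $\chi\in\mathcal F_l$,

$$|\mathbb E\,\nu_{l,v}-1|\le\delta,\qquad|\langle\nu_{l,v}F-G_{l,v}[F],\chi\rangle|\le\delta.\tag{4}$$

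Fix colorings that satisfy (4).

**Part (a).** We have $|X_c|/W=\prod_j\mathbb E\,\nu_{j,c_j}$. Each factor lies in $[0,N]$ and is within $\delta$ of 1. Replacing the factors by 1 one at a time changes the product by at most $dN^{d-1}\delta=\beta$.

**Part (c).** Let $f_h=f_{h_T}$, where the members of $T$ have size at most $r$. The indicator that $x(b)$ is rejected is

$$\prod_{I\subseteq[n],\ |I|\le r}\mathbf 1[x(b)_I\notin T].$$

Each such $I$ contains at most one $t_j$. Assign its factor to that index $j$, or to index 1 if there is none. Let $F_j(b)$ be the product of the factors assigned to $j$.

If $l\ne j$, a set $I$ assigned to $j$ misses some $i\in t_l$, so its factor does not depend on $b^l_i$. Hence:

$$\text{for $l\ne j$ and fixed $b^{-l}$, the function $b^l\mapsto F_j(b)$ lies in $\mathcal C_l$.}\tag{5}$$

Define $g_{j,v}(b)=G_{j,v}[F_j(\cdot,b^{-j})](b^j)\in[0,1]$. For $c\in V^d$ and $0\le l\le d$, let

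$$R_l=\mathbb E_{b\in\Omega}\ \prod_{j\le l}g_{j,c_j}(b)\ \prod_{j>l}\nu_{j,c_j}(b^j)F_j(b).$$

Then $R_0$ is the number of rejected items in $X_c$, divided by $W$.

To compare $R_{l-1}$ with $R_l$, fix $b^{-l}$ and put $F=F_l(\cdot,b^{-l})$. The difference of the two conditional expectations is

$$\Big(\prod_{j>l}\nu_{j,c_j}(b^j)\Big)\,\big\langle\nu_{l,c_l}F-G_{l,c_l}[F],\ \chi\big\rangle,\qquad\text{where }\ \chi(b^l)=\prod_{j>l}F_j(b)\prod_{j<l}g_{j,c_j}(b).$$

The function $\chi$ has the form (3). Indeed, take $\psi=\prod_{j>l}F_j$, $v_j=c_j$ and $w_j=b^j$. Let $\psi_{j,w}(\omega)$ be the value of $F_j$ when block $j$ is set to $w$, block $l$ is set to $\omega$, and the other blocks keep their fixed values. By (5), $\psi$ and all $\psi_{j,w}$ lie in $\mathcal C_l$.

So (4) gives $|R_{l-1}-R_l|\le N^{d-1}\delta$, and therefore $|R_0-R_d|\le\beta$.

Finally, draw $b\in\Omega$ uniformly. Given $b$, omit $v$ from $A_j$ with probability $g_{j,v}(b)$ and include it otherwise, independently over all pairs $(j,v)$. This distribution does not depend on $c$, and $\Pr[c_j\notin A_j\text{ for all }j]=R_d$. ∎

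### C.4 Proof of Theorem 5.2

We use the following result of Karthik and Minzer (2026, Theorem 4.1, made unweighted as in their Remark 1.8). For all $d\ge4$ and small $\gamma>0$, given a $d$-uniform hypergraph $(V,\mathcal E)$ with $N$ vertices and vertex cover number $\tau$, it is NP-hard to distinguish $\tau\le(1/d+\gamma)N$ from $\tau\ge(1-\gamma)N$.

Order each edge arbitrarily, so that $\mathcal E\subseteq V^d$, and apply Lemma 5.3. Let $S$ consist of the items of $X_e$ for $e\in\mathcal E$, labeled positive, and the items of $X_{(v,\dots,v)}$ for $v\in V$, labeled negative. These are at most $N^d$ disjoint classes. Assume that the conclusions of the lemma hold.

*Completeness.* Apply (b) with every $A_j$ equal to the same minimum vertex cover. The resulting function errs exactly on $\tau$ negative classes. By (a),

$$\mathrm{OPT}_k\le\tau(1+\beta)W\le(\tau+1)W.$$

*Soundness.* Let $h$ have width at most $r$. Take the random sets from (c), and put $A=\bigcup_jA_j$. By (a) and (c), the number of mistakes on $X_{(v,\dots,v)}$ is at least $(\Pr[v\in A]-2\beta)W$. By (c), the number on $X_e$ is at least $(\Pr[e\cap A=\emptyset]-\beta)W$. Thus

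$$\frac{\mathrm{err}_S(h)}W\ge\mathbb E\Big[|A|+|\{e\in\mathcal E:e\cap A=\emptyset\}|\Big]-2\beta N^d\ge\tau-1 .$$

The last step holds because adding one vertex from each missed edge turns $A$ into a cover.

*Conclusion.* Choose $\gamma$ with $\alpha(1/d+\gamma)<1-\gamma$. By taking disjoint copies of the hypergraph, we may assume that $N$ is large enough for

$$\alpha\big((1/d+\gamma)N+1\big)+1<(1-\gamma)N-1.\tag{6}$$

Run the assumed algorithm, and report a small cover if its output makes fewer than $((1-\gamma)N-1)W$ mistakes. In either case the answer is correct with probability at least $0.9\cdot\frac23>\frac12$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

For a distributional learner, let $D$ be uniform on $S$ and set $\epsilon=N^{-d}$. Since $m\le N^dW$, the additive term accounts for at most $W$ mistakes, which (6) allows. ∎

### C.5 Proof of Theorem A.1

For $d\ge4$, vertex cover in $d$-partite $d$-uniform hypergraphs with a given partition has an NP-hard gap of any factor below $\frac d2-1+\frac1{2d}$ (Sachdeva and Saket, 2011, Theorem 1.4). Under the Unique Games Conjecture, this holds for any factor below $d/2$ (Guruswami and Saket, 2010).

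Remove vertex weights by the usual duplication. Pad the parts with isolated vertices so that each is a copy of a set $V$ of size $N$. Edges are then elements of $V^d$, and covers are tuples $(A_1,\dots,A_d)$. Let $\tau$ be the cover number.

Use the construction of Appx. C.3 with $r=k$, with one change. Give the attribute in position $i$ an extra uncolored coordinate with $\prod_{j:\,i\notin t_j}Q_j$ possible values. Treat these coordinates as an additional block of $b$. The proof of Lemma 5.3 is unaffected, since this block is held fixed whenever $R_{l-1}$ is compared with $R_l$. Now the number $Y$ of distinct sets $x(b)_{t_j}$ is the same for every $j$.

The items to be accepted are those in $X_e$ for the edges $e$. Given a minimum cover, the family from part (b) accepts all of them. By (4), its size is at most $(1+\delta)\tau Y/N\le(\tau+1)Y/N$.

Conversely, suppose $T\subseteq\binom Ek$ accepts all these items. We may assume that each member has the form $x(b)_{t_j}$. Then $F_j(b)=\mathbf 1[x(b)_{t_j}\notin T]$ and $|T|=Y\sum_j(1-\mathbb EF_j)$. Since $\sum_v\nu_{j,v}=N$, applying (4) with $\chi=1$ shows that the random sets of part (c) satisfy

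$$\mathbb E|A_j|=N-\sum_v\mathbb E\,g_{j,v}\le N(1-\mathbb EF_j)+N\delta .$$

By (c), they miss each edge with probability at most $\beta$. Adding one vertex for each missed edge gives

$$\tau\le N|T|/Y+dN\delta+N^d\beta\le N|T|/Y+1.$$

So the minimum of $N|T|/Y$ is within 1 of $\tau$. Taking disjoint copies of the hypergraph makes the additive error negligible, and the gap transfers. ∎
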